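# The Cost of Playing the Most Optimistic Safe Arm in Conservative Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A conservative learner must keep its cumulative reward above a fraction $1-\alpha$ of that of a baseline policy. When its most optimistic policy is too risky, it can either return to the baseline or play the most optimistic safe policy. The second rule was proposed as an improvement on the first. We determine its worst-case regret, which grows as the rewards become *less* noisy. For $K$ arms with disjoint supports and reward variances at least $\sigma^2$, it is
$$\tilde\Theta\Big(\min\Big\{T,\ \sqrt{KT}+\frac{K}{\alpha(\alpha+\sigma^2)}\Big\}\Big).$$
With noisy rewards the rule therefore pays the optimal $K/\alpha$ for safety, and with nearly deterministic rewards it can pay $K/\alpha^2$. When samples are pooled by multiple importance sampling, constant noise no longer suffices: on three policies the rule can have linear regret while the rule it replaces has sublinear regret. A one-line change restores the $1/\alpha$ dependence in both settings.

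## 1 Introduction

Policy optimization is often carried out on a system already in service, where every policy tried has real consequences. Conservative exploration limits the damage by comparing the learner with a trusted baseline at all times. Each round earns a small allowance, and an uncertain policy may be played only when the accumulated budget covers its possible loss.

This leaves a design choice when the most promising policy is unaffordable. The *two-step rule* plays the baseline and waits. The *safe-set rule* plays the most promising affordable policy. The latter looks better in any single round, but it spends budget that the former saves. We ask how much this can cost, and what decides the cost.

Wu et al. (2016) analysed the two-step rule for $K$-armed bandits. With baseline mean $\mu_b$, safety adds $\tilde O(K/(\alpha\mu_b))$ to the regret, and they showed that this order is unavoidable. Kazerouni et al. (2017) extended the rule to linear bandits in dimension $d$. Garcelon et al. (2020) introduced the safe-set rule and reported better empirical performance. The additive term in their bound scales as $d^2/(\alpha\mu_b)^2$. Azize and Gaizi (2021) brought both rules to policy optimization, using the estimator of Papini et al. (2019), and state that the safe-set rule collects more reward. Daoudi et al. (2023) develop the two-step version further. To our knowledge, the safe-set rule has neither been shown to achieve $1/\alpha$ nor been shown to fail to.

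We show that both happen. Theorem 3 improves the upper bound from $1/\alpha^2$ to $1/\alpha$ for noisy rewards, in a setting that includes linear bandits. Theorem 4 gives a matching lower bound for $K$ arms across noise levels. Theorem 6 separates the two algorithms of Azize and Gaizi with their own importance sampling estimator.

## 2 Preliminaries

### 2.1 The Policy Optimization Problem

Each arm $x$ of a finite set $\mathcal X$ has a known density $p_x$ on a space $\mathcal Z$. The payoff $f:\mathcal Z\to[0,1]$ is unknown. In round $t=0,\dots,T$ the learner picks $x_t$ and observes $z_t\sim p_{x_t}$ and $r_t=f(z_t)$. Let $\mu(x)$ and $\mathrm{Var}(x)$ be the mean and variance of the reward of $x$, and let $\mu^\star=\max_x\mu(x)$. The regret is
$$\mathrm{Regret}(T)=\sum_{t=0}^T\big(\mu^\star-\mu(x_t)\big).$$
The baseline $x_b\in\mathcal X$ has known mean $\mu_b>0$ and gap $\Delta_b=\mu^\star-\mu_b$. It is played in round $0$. There are $K$ other arms.

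### 2.2 Confidence Bounds from Multiple Importance Sampling

Fix $\delta\in(0,1)$ and put
$$\ell_t=\log\frac{\pi^2(K+1)t^2}{3\delta},\qquad \ell=\ell_T,\qquad a=\sqrt2+\tfrac43,\qquad b=\sqrt2+\tfrac13 .$$
Let $\Lambda_t=\sum_{s<t}p_{x_s}$, and define the effective sample size by $1/\eta_t(x)=\int p_x^2/\Lambda_t$. The truncated balance heuristic of Azize and Gaizi, normalized as in their equation (5), is
$$\check\mu_t(x)=\sum_{s<t}\min\Big\{\frac1{\sqrt{\eta_t(x)\ell_t}},\ \frac{p_x(z_s)}{\Lambda_t(z_s)}\Big\}\,r_s .$$
The confidence bounds are $U_t(x_b)=L_t(x_b)=\mu_b$ and, for $x\ne x_b$,
$$U_t(x)=\check\mu_t(x)+a\sqrt{\frac{\ell_t}{\eta_t(x)}},\qquad L_t(x)=\Big(\check\mu_t(x)-b\sqrt{\frac{\ell_t}{\eta_t(x)}}\Big)_+ . \tag{1}$$
We clip $L_t$ at zero, as Wu et al. do. Theorem 6 also covers the unclipped version.

If the densities have **disjoint supports**, the problem is an ordinary bandit. An unplayed arm has $U_t=\infty$ and $L_t=0$. An arm with $N\ge1$ pulls and average reward $\bar r$ has
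$$U_t=\min\{1,\sqrt{N/\ell_t}\}\,\bar r+a\sqrt{\ell_t/N},\qquad L_t=\big(\bar r-b\sqrt{\ell_t/N}\big)_+ . \tag{2}$$

The balance heuristic can be biased when arms are chosen adaptively (Montenegro et al., 2026). We therefore verify the bounds (1) directly wherever we use them.

## 3 Problem Formalization

Fix $\alpha\in(0,1]$. The conservative constraint is
$$\sum_{s=0}^{t}\mu(x_s)\ge(1-\alpha)(t+1)\mu_b\qquad\text{for all }t\le T. \tag{3}$$
An arm $x$ is *safe* in round $t$ if $\sum_{s<t}L_t(x_s)+L_t(x)\ge(1-\alpha)(t+1)\mu_b$.

We rewrite this test. Let $\varepsilon=\alpha\mu_b$ be the allowance per round. Let $\mathcal S_t$ be the set of non-baseline rounds before $t$, and $n_t=|\mathcal S_t|$. Define the *price* of $x$ and the *certified budget* by
$$c_t(x)=\mu_b-L_t(x),\qquad Y_t=\varepsilon(t+1)+\sum_{s\in\mathcal S_t}(r_s-\mu_b)-C_t, \tag{4}$$
where the *margin* is
$$C_t=\sum_{s\in\mathcal S_t}\big(r_s-L_t(x_s)\big). \tag{5}$$
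Then $x$ is safe exactly when $c_t(x)\le Y_t$.

Our upper bound allows any bounds $U_t$ and $L_t\ge0$ that equal $\mu_b$ at the baseline, and any margin in (4). All three must be determined by the history before round $t$. We use two assumptions.

**Assumption 1.** There is $W\ge\log(3T/\delta)$ such that, with probability at least $1-\delta$, for all rounds and arms,
$$L_t(x)\le\mu(x)\le U_t(x),\qquad \sum_{s\in\mathcal S_{t+1}}\big(\min\{1,U_s(x_s)\}-\mu(x_s)\big)\le\sqrt{Wn_{t+1}},\qquad C_t\le\sqrt{Wn_t}.$$

**Assumption 2.** The margin is nondecreasing in $t$, and $C_1=0$.

For disjoint supports, (2) and (5) satisfy both assumptions with $W=49K\ell$ (Appendix C). For overlapping supports Assumption 2 can fail, because later samples revise the estimates of past arms.

## 4 Algorithms

The first two rules are Conservative OPTIMIST and Improved Conservative OPTIMIST of Azize and Gaizi. The third is our modification. Ties may be broken in any way based on the history and internal randomness.

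**Algorithm 1 (two-step rule).** Pick a maximizer of $U_t$. Play it if it is safe, and play $x_b$ otherwise.

**Algorithm 2 (safe-set rule).** Play a maximizer of $U_t$ among the safe arms. If no arm is safe, play $x_b$.

**Algorithm 3 (half-gain rule).** Let $x$ be the choice of Algorithm 2. Play it if
$$U_t(x)-\mu_b\ge\tfrac12\big(\min\{1,\max_yU_t(y)\}-\mu_b\big),$$
and play $x_b$ otherwise.

With the margin (5), all three satisfy (3) whenever $L_t\le\mu$ throughout. Playing a safe arm certifies (3) for that round, and playing the baseline preserves it.

To see what can go wrong with Algorithm 2, consider a well-sampled arm slightly worse than the baseline. It is cheap, and its upper bound still exceeds $\mu_b$. The algorithm buys it whenever it can, so the budget may never reach the price of a better but less familiar arm. Noise offers a way out, because a run of lucky rewards can lift $Y_t$ to the higher price.

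## 5 Regret Analysis

All proofs are in the appendix. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\ell$.

### 5.1 General upper bounds

The following quantity is small only if some arm is both nearly deterministic and nearly tied with the baseline:
$$\kappa=\min_{x\ne x_b}\big\{\mathrm{Var}(x)+|\mu(x)-\mu_b|\big\}.$$

**Theorem 3.** *Under Assumption 1, each of the following holds with probability at least $1-2\delta$.*

1. *Algorithms 1 and 3 have $\mathrm{Regret}(T)\le\sqrt{WT}+6W/\varepsilon$.*
2. *Algorithm 2 has $\mathrm{Regret}(T)\le\sqrt{WT}+16W\Delta_b/\varepsilon^2$.*
3. *If Assumption 2 also holds, Algorithm 2 has*
$$\mathrm{Regret}(T)\le\sqrt{WT}+\frac{6W}{\varepsilon}+\frac{408\,W\Delta_b}{\varepsilon(\varepsilon+\kappa)}.$$

Part 1 for Algorithm 1, and part 2, follow the arguments of Wu et al. and Garcelon et al. Part 3 needs a new step. Algorithm 2 buys a second-best arm only while $Y_t$ lies in a bounded interval, and a noisy process can stay there for long only if it has a large total drift. We quantify this with a discrete analogue of the Itô–Tanaka argument for occupation times (Revuz and Yor, 1999, Chapter VI).

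The theorem also applies to linear bandits with a fixed arm set, rewards in $[0,1]$, and features and parameter of bounded norm. The confidence ellipsoid and potential bound of Abbasi-Yadkori et al. (2011, Theorem 2 and Lemma 11) give the first two conditions of Assumption 1 with $W=\tilde O(d^2)$. The martingale margin of Garcelon et al. is nondecreasing and of order $\tilde O(\sqrt{n_t})$. When variances are bounded below by a constant, part 3 thus replaces $d^2/\varepsilon^2$ by $d^2/\varepsilon$, with no change to the selection rule.

### 5.2 Disjoint supports

The dependence on the noise in part 3 cannot be improved.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $K\ge2$, $T\ge1$, $\alpha\in(0,1]$ and $\sigma\in[0,1/4]$. Run Algorithm 2 with the bounds (2) and any margin satisfying Assumption 2. There is an instance with disjoint supports, $\mu_b=1/2$ and all variances at least $\sigma^2$ on which, with probability at least $1/25$,*
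$$\mathrm{Regret}(T)\ge\frac{c}{\ell^{3}}\min\Big\{T,\ \frac{K}{\alpha(\alpha+\sigma^2)}\Big\}.$$

**Corollary 5.** *Use (2) and (5) with $T\ge2$ and $\delta=1/T$. Over the class of instances in Theorem 4, the worst-case expected regret of Algorithm 2 is*
$$\tilde\Theta\Big(\min\Big\{T,\ \sqrt{KT}+\frac{K}{\alpha(\alpha+\sigma^2)}\Big\}\Big).$$
*That of Algorithms 1 and 3 is $\tilde O(\sqrt{KT}+K/\alpha)$.*

For example, take $K=2$, $\sigma=0$ and $\alpha=T^{-1/2}$. The two-step rule has regret $\tilde O(\sqrt T)$, and the safe-set rule can have regret $\tilde\Omega(T)$.

Binary rewards always give $\kappa\ge\mu_b(1-\mu_b)$, since $u\mapsto u(1-u)$ is 1-Lipschitz on $[0,1]$. One can replace each observed $r_t$ by a Bernoulli$(r_t)$ draw, a device used by Agrawal and Goyal (2012) for another purpose. This discards information, yet it reduces the worst-case cost of safety for Algorithm 2 from $K/\alpha^2$ to $K/\alpha$.

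### 5.3 Overlapping supports

Importance sampling averages each reward with the samples of similar policies, including the baseline. This damps the lucky runs on which part 3 relies.

**Theorem 6.** *Let $K=2$, $\sigma\in[0,1/4]$ and*
$$1/\alpha\ \ge\ 32\sqrt T+8\sigma\sqrt\ell\,T^{3/4}+2400\,\ell .$$
*Use (1) and (5), with or without clipping. There is an instance with all variances at least $\sigma^2$, and with $\int p_x^2/p_y\le20(T+1)$ for all arms $x,y$, on which each of the following holds with probability at least $0.95-\delta$.*

1. *Algorithm 2 never plays the optimal arm, and $\mathrm{Regret}(T)\ge T/5$.*
2. *Algorithms 1 and 3 have regret $O(\ell/\alpha)$ with clipping, and $O\big(\ell/\alpha+(\ell T/\alpha^2)^{1/3}\big)$ without it.*

The instance consists of the baseline, an exact copy of it, and one better arm. At the largest permitted $\alpha$, the regrets are as follows.

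| | Algorithm 2 | Algorithms 1 and 3, clipped | Algorithms 1 and 3, unclipped |
|---|---|---|---|
| $\sigma=0$ | $\Omega(T)=\tilde\Omega(\alpha^{-2})$ | $\tilde O(T^{1/2})$ | $\tilde O(T^{2/3})$ |
| $\sigma=1/4$ | $\Omega(T)=\tilde\Omega(\alpha^{-4/3})$ | $\tilde O(T^{3/4})$ | $\tilde O(T^{5/6})$ |

The divergence bound here is of order $T$, so the regret bounds of Azize and Gaizi are vacuous on this instance. What the theorem refutes is the general claim that their second algorithm earns more than their first.

## 6 Conclusion

Playing the most optimistic safe arm can prevent a learner from saving for the arm it needs. For disjoint supports we found the worst-case cost up to logarithmic factors, and it is governed by the reward variance. With pooled samples, noise does not restore the $1/\alpha$ rate. Requiring a substitute arm to promise half of the best promised gain does restore it, whatever the noise.

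Our results do not say that the two-step rule is better on every instance. For pooled samples with constant noise and valid confidence bounds, the exact exponent of $1/\alpha$ for Algorithm 2 remains open between $4/3$ and $2$.

# Appendix

## A Proof of Theorem 3

In a non-baseline round $s$, put
$$g_s=\min\{1,U_s(x_s)\}-\mu_b,\qquad e_s=\min\{1,U_s(x_s)\}-\mu(x_s),\qquad \xi_s=r_s-\mu(x_s),$$
so that $r_s-\mu_b=g_s-e_s+\xi_s$. Set all three to zero in baseline rounds.

Let $\varphi(y)=y^2/2$ for $|y|\le2$, and $\varphi(y)=2|y|-2$ otherwise. This function is nonnegative, convex and 2-Lipschitz. Put $D_s=\varphi(Y_s+\xi_s)-\varphi(Y_s)$, and let $\mathbb E_s$ denote expectation given the past and $x_s$.

**The good event.** The variables $\xi_s$ and $D_s$ have conditional ranges at most $1$ and $2$. Apply the Azuma–Hoeffding inequality to the first $n$ non-baseline rounds, and take a union bound over $n\le T$. Except with probability $3Te^{-2W}\le\delta$, for all $t$,
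$$\Big|\sum_{s\in\mathcal S_t}\xi_s\Big|\le\sqrt{Wn_t},\qquad \sum_{s\in\mathcal S_t}(\mathbb E_sD_s-D_s)\le2\sqrt{Wn_t}. \tag{6}$$
We work on this event and on that of Assumption 1, so $e_s\ge0$.

For Algorithms 1 and 3, $g_s\ge\Delta_b/2$ in every non-baseline round. For Algorithm 2, $g_s\ge0$. This is clear if the baseline is safe. If it is not, then $c_s(x_s)\le Y_s<0$, so $U_s(x_s)\ge L_s(x_s)>\mu_b$.

**The last blocked round.** Call a round $t\ge1$ *blocked* if $x_t$ does not maximize $U_t$. In a blocked round some maximizer is unsafe, so $Y_t<1$. The regret of an unblocked round is at most $e_t$. The regret of any round is $\Delta_b+e_t-g_t\le\Delta_b+e_t$. If $\tau$ is the last blocked round, or $0$ if there is none, then
$$\mathrm{Regret}(T)\le\sqrt{WT}+\Delta_b(\tau+1). \tag{7}$$
We may assume $\tau\ge1$ and $\Delta_b>0$. Write $n=n_\tau$ and $Q=\sqrt{Wn}$. From (4), (6), Assumption 1 and $Y_\tau<1$,
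$$\varepsilon(\tau+1)+\sum_{s<\tau}g_s=Y_\tau+\sum_{s<\tau}e_s+C_\tau-\sum_{s<\tau}\xi_s\le1+3Q. \tag{8}$$

**Part 1.** Whenever $\sum_{s<\tau}g_s\ge n\Delta_b/2$, inequality (8) gives
$$\varepsilon(\tau+1)\le1+3\sqrt{Wn}-n\Delta_b/2\le1+\frac{9W}{2\Delta_b}. \tag{9}$$
Hence $\Delta_b(\tau+1)\le6W/\varepsilon$.

**Part 2.** Since $n\le\tau$, inequality (8) gives $\varepsilon(\tau+1)\le4\sqrt{W(\tau+1)}$. Therefore
$$\varepsilon^2(\tau+1)\le16W. \tag{10}$$

**Part 3.** Let $\mathcal B$ be the set of blocked rounds in $\mathcal S_\tau$. The other rounds of $\mathcal S_\tau$ have $g_s\ge\Delta_b$, so (9) applies if $|\mathcal B|\le n/2$. Suppose that $|\mathcal B|>n/2$. Then $Q\ge1$.

For $s\in\mathcal B$ we have $-1\le c_s(x_s)\le Y_s<1$. Both $Y_s$ and $Y_s+\xi_s$ lie in $[-2,2]$, so $\mathbb E_sD_s=\mathrm{Var}(x_s)/2$. In every other round $\mathbb E_sD_s\ge0$, by Jensen's inequality.

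Write $Y_{s+1}=Y_s+\xi_s+d_s$, where $d_s=\varepsilon+g_s-e_s-(C_{s+1}-C_s)$. Assumption 2 and (8) give
$$\sum_{s=1}^{\tau-1}|d_s|\le\varepsilon\tau+\sum_{s<\tau}g_s+\sum_{s<\tau}e_s+C_\tau\le1+5Q .$$
Also $-3Q\le Y_\tau<1$. Since $D_s\le\varphi(Y_{s+1})-\varphi(Y_s)+2|d_s|$, summing yields
$$\sum_{s\in\mathcal S_\tau}D_s\le2|Y_\tau|+2(1+5Q)\le4+16Q .$$
By (6), $\sum_{s\in\mathcal B}\mathrm{Var}(x_s)\le8+36Q$. Moreover,
$$\sum_{s\in\mathcal B}|\mu(x_s)-\mu_b|\le\sum_{s<\tau}(g_s+e_s)\le1+4Q .$$
Adding these gives $\kappa n/2\le49Q$. As $Q^2=Wn$, this means $\kappa Q\le98W$. By (8), $\kappa\varepsilon(\tau+1)\le4\kappa Q\le392W$. Adding (10) gives $\varepsilon(\varepsilon+\kappa)(\tau+1)\le408W$, and (7) concludes. ∎

## B Proof of Theorem 4

Any reward distributions on $[0,1]$ can be realized by giving each arm the uniform density on its own interval and choosing $f$ there. Let the baseline be Bernoulli$(1/2)$, so that $\varepsilon=\alpha/2$. Each instance has one optimal arm $x^\star$ and $K-1$ *decoys*. Put
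$$m=\lceil200\ell\rceil,\qquad h=1/m,$$
and note that $m>400$.

### A first instance

Decoys pay $0$ or $1/2$, and $x^\star$ pays $1/2$ or $1$, with equal probabilities. These variances equal $1/16$. Place $x^\star$ uniformly at random among the $K$ positions.

An arm pulled at most once has price $1/2$, and an unplayed arm has $U_t=\infty$. So the first $K$ non-baseline pulls go to distinct arms. Let $k=\lfloor K/2\rfloor$, and draw the successive decoy rewards in advance. With probability at least $1/2$, at least half of the first $k$ are zero. Given these rewards, with probability at least $1/2$ the arm $x^\star$ is not among the first $k$ arms tried.

On both events, a first pull of $x^\star$ in round $t$ requires
$$1/2\le Y_t\le\alpha(t+1)/2-k/4 .$$
This forces $t\ge(K-1)/(4\alpha)\ge K/(8\alpha)$. Hence, for some fixed position of $x^\star$, with probability at least $1/4$,
$$\mathrm{Regret}(T)\ge\tfrac14\min\{T,K/(8\alpha)\}.$$
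This proves the theorem if $\alpha+\sigma^2>h^3/8$ or $T\le K/(8\alpha)$. We may therefore assume $\alpha+\sigma^2\le h^3/8$ and $T\ge2m$.

### The main instance

Let $\gamma=\alpha+\sigma^2/h^2$. Both $\gamma$ and $\sigma$ are at most $h/8$.

- Each decoy pays $1/2-\gamma\pm\sigma$, with equal probabilities. Its rewards are at least $1/2-h/4$.
- The arm $x^\star$ pays $1$ with probability $3h$, and $1/2-h$ otherwise. Its mean is at least $1/2+h/2$, and its variance is at least $h/2\ge\sigma^2$.

Let $\zeta_i\in\{-\sigma,\sigma\}$ be the noise in the $i$-th decoy pull overall. Consider three events.

- **(E1)** The first $m$ rewards of $x^\star$ all equal $1/2-h$.
- **(E2)** $\sum_{i=j}^{j'}(\zeta_i-\gamma/2)\le h/8$ for all $j\le j'\le T$.
- **(E3)** For each decoy and each $N\le T$, its first $N$ rewards average at least $1/2-\gamma-1/\sqrt N$.

Event (E1) has probability $(1-3h)^{1/h}>0.048$. The other two are certain if $\sigma=0$. Otherwise $\mathbb E\exp\big(\gamma(\zeta_i-\gamma/2)/\sigma^2\big)\le1$. Ville's inequality and a union bound over $j$ show that (E2) fails with probability at most $Te^{-\gamma h/(8\sigma^2)}\le Te^{-25\ell}$. By Hoeffding's inequality, (E3) fails with probability at most $KTe^{-1/(2\sigma^2)}\le KTe^{-25\ell}$. All three therefore hold with probability at least $1/25$, and we assume that they do.

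Let $H=\min\{T,\lfloor(K-1)/(2\alpha\gamma)\rfloor\}$, which is at least $2m$. We claim that $x^\star$ is pulled fewer than $m$ times by round $H$. Suppose instead that its first $m$ pulls occur at $t_1<\dots<t_m\le H$. Only rounds up to $t_m$ are considered below.

**Step 1: one decoy always looks better than the baseline.** Suppose a decoy is played in round $t$, after $n$ earlier decoy pulls. By safety, (E1) and (E2),
$$-1/2\le Y_t\le\alpha(H+1)/2-n\gamma/2+h/8 .$$
The total number of decoy pulls is thus at most $(\alpha H+2)/\gamma<(K-1)/\gamma^2$. Fix a decoy $y$ pulled fewer than $1/\gamma^2$ times.

If its current count $N$ is below $\ell_t$, then $U_t(y)\ge a$. Otherwise (E3) gives $U_t(y)\ge1/2-\gamma+(a-1)/\sqrt N$. In both cases $U_t(y)>1/2$. So the baseline is played only when $Y_t<c_t(y)$.

**Step 2: the budget cannot climb far above the price of $y$.** If $1\le s\le t$ and $c_u(y)\le P$ for all $s\le u<t$, then
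$$Y_t\le\max\{Y_s,\ P+\alpha/2\}+h/8. \tag{11}$$
To see this, start just after the last baseline round in $[s,t)$, when the budget is below $P+\alpha/2$ by Step 1. If there is no such round, start at $s$. The margin never decreases, so each later pull of $x^\star$ lowers the budget. The $i$-th decoy pull adds at most $\alpha/2-\gamma+\zeta_i\le\zeta_i-\gamma/2$. Now apply (E2).

Taking $s=1$ and $P=1/2$ shows that $Y_t\le1/2+h/4$ throughout.

**Step 3: before round $t_k$, the decoy $y$ has at least $k$ pulls, for $2\le k\le m$.** If $y$ and $x^\star$ have the same positive count, then $y$ has the larger average. By (2), it has a strictly larger upper bound and no larger price, so $x^\star$ is not chosen.

In round $t_2$, the arm $x^\star$ is safe at the maximal price $1/2$, so $y$ is safe too. Its count cannot be $0$, since then its upper bound would be infinite. Nor can it be $1$, by the previous paragraph. This proves the case $k=2$. In round $t_k$, the count of $y$ is at least $k-1$ by induction, and it cannot equal $k-1$.

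**Step 4: each late pull of $x^\star$ lowers the budget for good.** Let $m/8\le k<m$, and put $w=b\sqrt{\ell_{t_{k+1}}/k}\le0.35$. In round $t_{k+1}$ the lower bound of $x^\star$ is not clipped, and its price is $h+w$. Thus $Y_{t_{k+1}}\ge h+w$.

By Step 3, $c_u(y)\le h/4+w$ for $t_k<u<t_{k+1}$. Apply (11) with $s=t_k+1$ and $P=h/4+w$. Since $P+\alpha/2+h/8<h+w$, the maximum in (11) must be its first argument. Hence
$$Y_{t_{k+1}}\le Y_{t_k+1}+h/8\le Y_{t_k}+\alpha/2-h+h/8\le Y_{t_k}-3h/4 .$$
There are at least $7m/8-1$ such values of $k$, so
$$Y_{t_m}\le\frac12+\frac h4-\frac{21}{32}+\frac{3h}4<0 .$$
But $x^\star$ has a positive price and is safe in round $t_m$. This contradiction proves the claim.

Every other arm has gap at least $h/2$. Also $H\ge\min\{T,K/(8\alpha\gamma)\}$ and $\gamma\le(\alpha+\sigma^2)/h^2$. Therefore
$$\mathrm{Regret}(T)\ge\frac{(H-m)h}2\ge\frac{Hh}4\ge\frac{h^3}{32}\min\Big\{T,\frac K{\alpha(\alpha+\sigma^2)}\Big\}.\qquad∎$$

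## C Proof of Corollary 5

We first check the assumptions. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$, the first $N$ rewards of each non-baseline arm average within $\sqrt{\ell_N/(2N)}$ of its mean, for all $N$. On this event (2) gives $L_t\le\mu\le U_t$; when $N<\ell_t$, use $U_t\ge a>1$.

It also gives $U_t-\mu\le3.5\sqrt{\ell/N}$ for $N\ge1$. An arm pulled $N$ times therefore contributes at most
$$1+3.5\sqrt\ell\sum_{i=1}^{N-1}i^{-1/2}\le7\sqrt{\ell N}$$
to the sum in Assumption 1.

Let $N_t(x)$ and $\Sigma_t(x)$ be the count and total reward of $x$. The margin (5) equals
$$C_t=\sum_{x\ne x_b}\min\big\{\Sigma_t(x),\ b\sqrt{N_t(x)\ell_t}\big\},$$
which is nondecreasing. By Cauchy–Schwarz, both assumptions hold with $W=49K\ell$. The upper bounds follow from Theorem 3, since $\kappa\ge\sigma^2$ and the failure event contributes at most $2\delta(T+1)\le3$.

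Theorem 4 gives the lower bound involving $\alpha$. For the other term, Auer et al. (2002, Theorem 5.1 and its proof) show that every algorithm has expected regret $\Omega(\min\{T,\sqrt{KT}\})$ on some $K$-armed Bernoulli instance with means in $[1/2,3/4]$. These variances exceed $1/16$. Adding a baseline of mean $1/2$ cannot help: its pulls can be simulated while pulling any other arm, at no greater regret. ∎

## D Proof of Theorem 6

Let $A$ and $G$ be disjoint unit intervals. The payoff takes the values $1/2\pm\sigma$ on the two halves of $A$, and $3/4\pm\sigma$ on the two halves of $G$. With $\rho=1/(20(T+1))$, the baseline, its copy $x_c$ and the optimal arm have densities
$$p_{x_b}=p_{x_c}=(1-\rho)\mathbf 1_A+\rho\mathbf 1_G,\qquad p_{x^\star}=\rho\mathbf 1_A+(1-\rho)\mathbf 1_G .$$
Then $\mu_b=1/2+\rho/4$ and $\Delta_b\ge1/5$. All variances are at least $\sigma^2$, and all density ratios are at most $1/\rho$.

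Call the interval of mass $1-\rho$ the *main interval* of an arm. With probability at least $0.95$, every sample falls in the main interval of the arm played.

Generate the signs of the rewards in $A$ and in $G$ from two independent sequences, and let $R_k$ denote the partial sums of either one. Hoeffding's inequality shows that, with probability at least $1-\delta$, both sequences satisfy
$$|R_k|\le\sqrt{2k\ell_k},\qquad |R_k-R_j|\le\sqrt{2(k-j)\ell}\qquad(1\le j\le k\le T). \tag{12}$$
Indeed $\ell_k=\log(\pi^2k^2/\delta)$, so the failure probability is at most $2(\delta/3+\delta/\pi^2)$. We work on these events.

Until $x^\star$ is first played, $\eta_t(x^\star)\le t\rho/(1-\rho)^2\le1$ and $\check\mu_t(x^\star)\le\rho/(1-\rho)$. During that time
$$U_t(x^\star)>1,\qquad L_t(x^\star)\le0,\qquad c_t(x^\star)>1/2. \tag{13}$$

### Part 1

Suppose that $x^\star$ has not been played before round $t\le T$. By (13) and induction, it suffices to show $Y_t\le1/2$.

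Write $c_s=c_s(x_c)$, and let $R$ be the sum of signs in $A$. For $1\le s\le t$ we have $\eta_s(x_c)=s$ and $Y_s=\varepsilon(s+1)-n_sc_s$. Truncation only lowers the estimate, so (12) gives
$$c_s\ge\min\{1/2,\sqrt{\ell_s/s}\}\ge1/(2\sqrt s).$$
For $s\ge576\ell$, neither truncation nor clipping is active for $x_c$. In that range $U_s(x_c)>\mu_b$, and
$$c_s=\frac\rho4+b\sqrt{\frac{\ell_s}s}-\frac{\sigma R_s}s,\qquad \sqrt{\frac{\ell_s}s}\le c_s\le3\sqrt{\frac{\ell_s}s}\le\frac18. \tag{14}$$

If $t<1152\ell$, then $Y_t\le\alpha(t+1)<1/2$. Assume now that $t\ge1152\ell$.

Playing $x_c$ in round $s$ requires $n_{s+1}c_s\le\varepsilon(s+1)$, hence $n_{s+1}\le4\varepsilon s^{3/2}$. It follows that
$$n_t\le\beta t,\qquad\text{where }\beta=4\varepsilon\sqrt T\le1/8 .$$
Let $s$ be the last baseline round before $t$, and put $u=t-s$. Then $u\le n_t+1\le t/2$, so (14) holds at both $s$ and $t$. The copy was unsafe in round $s$, so $Y_s<c_s$. Since $n_t=n_s+u-1$,
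$$Y_t\le c_s+c_t-u(c_t-\varepsilon)+n_s(c_s-c_t). \tag{15}$$
Using $s\ge t/2$, (12) and (14),
$$\begin{aligned}c_s-c_t&\le b\sqrt{\ell_t}\Big(\frac1{\sqrt s}-\frac1{\sqrt t}\Big)+\frac{\sigma u|R_s|}{st}+\frac{\sigma|R_t-R_s|}t\\&\le(\sqrt2\,b+2\sigma)\frac ut\sqrt{\frac{\ell_t}t}+\frac{\sigma\sqrt{2u\ell}}t\ \le\ \frac{3uc_t+\sigma\sqrt{2u\ell}}t .\end{aligned}$$
Also $c_t\ge1/\sqrt T$, so $\varepsilon\le\beta c_t/4$. Substituting in (15) and maximizing over $u$,
$$Y_t\le\frac14-\frac{uc_t}2+\beta\sigma\sqrt{2u\ell}\le\frac14+\frac{\beta^2\sigma^2\ell}{c_t}\le\frac14+16\alpha^2\sigma^2\ell\,T^{3/2}\le\frac12 .$$
Thus $x^\star$ is never played, and every round has regret at least $1/5$.

### Part 2

Fix $x\ne x_b$ and a round $t$. Suppose its main interval holds $k\ge1$ samples, with average reward $\bar r$, and let $k'=t-k$. The function $\Lambda_t$ equals $\lambda=(1-\rho)k+\rho k'$ on the main interval and $\lambda'=(1-\rho)k'+\rho k$ on the other. Since $|\lambda-k|\le1/20$ and $\lambda'\ge\rho t$,
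$$\frac1{\eta_t(x)}=\frac{(1-\rho)^2}\lambda+\frac{\rho^2}{\lambda'}\in\Big[\frac{0.9}k,\frac{1.1}k\Big].$$

Before truncation, the main interval contributes $(1-\rho k'/\lambda)\bar r$ to the estimate, and the other contributes between $0$ and $\rho/(1-\rho)$. The untruncated estimate is thus within $0.06/k$ of $\bar r$. By (12), it is within $\frac12\sqrt{\ell_t/k}$ of $\mu(x)$.

Every weight is at most $1.06/k$, so truncation is inactive if $k\ge2\ell_t$. If $k<2\ell_t$, the bonus alone gives $U_t(x)>1$, and $\check\mu_t(x)$ lies between zero and the untruncated estimate. In both cases, with or without clipping,
$$\mu(x)-3.5\sqrt{\ell/k}\le L_t(x)\le\mu(x)\le U_t(x)\le\mu(x)+3.5\sqrt{\ell/k}.$$
The case $k=0$ concerns only $x^\star$, whose bounds are then valid by (13).

The count $k$ is at least the number of pulls of $x$. Summing as in Appendix C, with $W=98\ell$, gives
$$\sum_{s<t}e_s\le\sqrt{Wn_t},\qquad C_t-\sum_{s<t}\xi_s=\sum_{s\in\mathcal S_t}\big(\mu(x_s)-L_t(x_s)\big)\le\sqrt{Wn_t}.$$
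These are the estimates used in (7)–(9). With clipping, Algorithms 1 and 3 therefore have regret at most $\sqrt{WT}+6W/\varepsilon=O(\ell/\alpha)$.

Without clipping, only the bound $Y_\tau<1$ changes. Since $\eta_\tau(x)\ge\rho\tau$, every price in round $\tau$ is at most $1+2\sqrt{\ell/(\rho\tau)}$. Inequality (9) becomes
$$\varepsilon(\tau+1)\le1+2\sqrt{\frac{\ell}{\rho\tau}}+\frac{9W}{2\Delta_b}.$$
Hence $\tau=O\big(\ell/\alpha+(\ell T/\alpha^2)^{1/3}\big)$, and (7) concludes. ∎
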